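# Exact approximation thresholds for the symmetric interval eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the extremal eigenvalues of a rational symmetric interval matrix can be computed in polynomial time. For the relative mid+rad error, Hladík proved that the factor $1/2$ is attainable and that the factor $1/(16n^4)$ is NP-hard, and he asked for this gap to be narrowed. We close it. Assuming P ≠ NP, a fixed factor $\varepsilon$ is attainable if and only if
$$\varepsilon\ge\frac{\pi-2}{3\pi+4\sqrt\pi}=0.06912\ldots$$
For matrices with a positive semidefinite center, we also find the exact mid+rad threshold for both extremal eigenvalues, and the exact relative and inverse relative thresholds for the largest one.

**Keywords:** Interval matrix, Eigenvalue bounds, Semidefinite programming, Hardness of approximation

**MSC:** 15A18, 65G40, 68Q17, 90C22

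## 1 Introduction

The extremal eigenvalues of a symmetric interval matrix are hard to compute exactly, but easy to estimate roughly. This paper locates the accuracy at which the problem becomes hard.

We begin with notation. Let $A^c,A^\Delta\in\mathbb Q^{n\times n}$ be symmetric, with $A^\Delta$ entrywise non-negative. The symmetric interval matrix with center $A^c$ and radius $A^\Delta$ is
$$\mathbf A^S:=\{A\in\mathbb R^{n\times n}:\ A=A^T,\ |A-A^c|\le A^\Delta\},$$
where the absolute value and the inequality are entrywise. Its extremal eigenvalues are
$$\lambda_{\min}(\mathbf A^S):=\min_{A\in\mathbf A^S}\lambda_{\min}(A),\qquad \lambda_{\max}(\mathbf A^S):=\max_{A\in\mathbf A^S}\lambda_{\max}(A).$$
We write $E$ for the all-ones matrix, $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm and $\succeq$ for the positive semidefinite order. Throughout,
$$\gamma:=\sqrt{2/\pi},\qquad w:=\lambda_{\max}(A^c)-\lambda_{\min}(A^c),\qquad r:=\rho(A^\Delta),\qquad \alpha:=\rho(A^c)+r.$$

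We use the standard characterization (see Hertz [8])
$$\lambda_{\max}(\mathbf A^S)=\max_{\|x\|=1}\big(x^TA^cx+|x|^TA^\Delta|x|\big)=\max_{z\in\{\pm1\}^n}\lambda_{\max}\big(A^c+\operatorname{diag}(z)A^\Delta\operatorname{diag}(z)\big).\tag{1}$$
Since $\lambda_{\min}(\mathbf A^S)=-\lambda_{\max}(-\mathbf A^S)$, and negation preserves $w$, $r$ and $\alpha$, we mostly work with the largest eigenvalue.

Exact computation is NP-hard by results of Nemirovski [13] and Rohn [16]; for practical estimation methods see [10]. Hladík [9] studied the complexity of approximation (see also the survey [11]). He showed that the absolute and relative errors are poorly suited to the general problem, and introduced the *relative mid+rad error*, which measures the deviation in units of $\alpha$. He proved that the factor $1/2$ is polynomial and the factor $1/(16n^4)$ is NP-hard, and left the gap as an open problem.

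Several results from neighbouring areas bear on this question.

- Ben-Tal and Nemirovski [2] gave a semidefinite test for positive semidefiniteness of an interval matrix that is exact up to scaling the radius by $\pi/2$. It directly yields every mid+rad factor above $(1-2/\pi)/2\approx0.182$. Hartman and Hladík [7] applied semidefinite relaxation to the radius of nonsingularity.
- A positive semidefinite quadratic form can be maximized over sign vectors within the ratio $2/\pi$ (Rietz [15], Nesterov [14]; see also [1]). Briët, de Oliveira Filho and Vallentin [4] improved the ratio by a dimension-dependent term.
- Briët, Regev and Saket [5] proved that any constant ratio better than $2/\pi$ is NP-hard. We use the form of this result due to Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani [3].

Our algorithm solves the relaxation of [2] in dual form. The main new ingredient is a sharp bound on its error in terms of both $w$ and $r$ (Theorem 2.5). We prove it by rounding to a weighted sum of a random vector and its rescaled sign vector. We then show that the instances of [3, 5] yield interval matrices on which this bound cannot be improved by a constant factor, unless P = NP.

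The resulting thresholds are
$$\varepsilon_1:=\frac{\pi-2}{3\pi+4\sqrt\pi},\qquad \varepsilon_2:=\frac{1-\gamma}{4},\qquad \varepsilon_3:=\frac{1-\gamma}{3+\gamma}.$$
In each row of the table, the threshold itself is attained in polynomial time. No smaller constant is attainable unless P = NP, even for $A^\Delta=E$.

| Problem | Error | NP-hard in [9] | Polynomial in [9] | Exact threshold |
|---|---|---|---|---|
| $\lambda_{\min}$, $\lambda_{\max}$ | mid+rad | $1/(16n^4)$ | $1/2$ | $\varepsilon_1=0.06912\ldots$ |
| $\lambda_{\max}$, $A^c\succeq0$ | mid+rad | $1/(32n^4)$ | $1/4$ | $\varepsilon_2=0.05052\ldots$ |
| $\lambda_{\max}$, $A^c\succeq0$ | relative | $1/(32n^4)$ | $1/3$ | $\varepsilon_3=0.05321\ldots$ |
| $\lambda_{\max}$, $A^c\succeq0$ | inverse relative | $1/(32n^4)$ | $1/3$ | $\varepsilon_3=0.05321\ldots$ |

We also obtain the exact threshold for the absolute error when $w$ and $r$ obey fixed bounds.

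**Computational model.** All algorithms are deterministic, work in the Turing model and return rational numbers. The bit size of the input is denoted by $L$. We do not assume that eigenvalues can be computed exactly. We only use that the eigenvalues of a rational symmetric matrix can be computed within $2^{-k}$ in time polynomial in $L$ and $k$.

## 2 Relative mid+rad approximation error

We treat this error first, since the later sections rely on the tools developed here.

**Definition 2.1** ([9]). A number $\lambda^0$ approximates an extremal eigenvalue $\lambda$ with *relative mid+rad error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon\alpha$.

**Theorem 2.2.** *Both extremal eigenvalues of $\mathbf A^S$ can be computed in polynomial time with relative mid+rad error $\varepsilon_1$.*

The proof needs several auxiliary results. For $p,q\ge0$ and $t\in[0,1]$, let $F_t(p,q)\ge G_t(p,q)$ be the eigenvalues of
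$$\begin{pmatrix}p&t\sqrt{pq}\\ t\sqrt{pq}&q\end{pmatrix},$$
that is, the two numbers $\frac12\big(p+q\pm\sqrt{(p-q)^2+4t^2pq}\big)$. They are continuous in $(t,p,q)$ and positively homogeneous in $(p,q)$. We abbreviate $F:=F_\gamma$ and $G:=G_\gamma$. Then
$$F+G=p+q,\qquad FG=(1-\gamma^2)pq,\qquad (F-p)(F-q)=\gamma^2pq.\tag{2}$$

**Lemma 2.3.** *The function $G$ is non-decreasing in each variable. For $p,q>0$ we have $\max\{p,q\}<F\le p+q$ and*
$$(1-\gamma^2)\frac{pq}{p+q}\le G(p,q)\le\frac{pq}{p+q}.\tag{3}$$
*For all $p,q\ge0$,*
$$G(p,q)\le\varepsilon_1(p+2q),\qquad G(p,q)\le2\varepsilon_2(p+q),\tag{4}$$
*and each inequality in (4) is an equality for some $p,q>0$.*

*Proof.* We have
$$(p-q)^2+4\gamma^2pq=\big(p+(2\gamma^2-1)q\big)^2+4\gamma^2(1-\gamma^2)q^2.$$
The square root of this expression is 1-Lipschitz in $p$. Hence $G$ is non-decreasing in $p$, and by symmetry in $q$.

If $pq=0$, then $G=0$, so let $p,q>0$ and put $\delta:=1-\gamma^2$. The bounds on $F$ follow from its formula. They imply (3), because $G=\delta pq/F$ and $2\delta<1$. They also imply $G<\delta\min\{p,q\}$.

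From $G^2-(p+q)G+\delta pq=0$ we obtain
$$(\delta p-G)(\delta q-G)=\gamma^2G^2.$$
For $k>0$, the inequality of arithmetic and geometric means now gives $(\delta p-G)+k(\delta q-G)\ge2\gamma\sqrt k\,G$. That is,
$$G(p,q)\le\frac{1-\gamma^2}{1+k+2\gamma\sqrt k}\,(p+kq).$$
Equality holds at $p=1+\gamma\sqrt k$, $q=1+\gamma/\sqrt k$, where $G=\delta$. The cases $k=2$ and $k=1$ are (4). ∎

The next lemma exhibits a small gain of the sphere over the Gaussian distribution, the same effect as in [4]. It will absorb the numerical errors, so that the thresholds themselves are attained.

**Lemma 2.4.** *Let $u$ be uniformly distributed on the sphere of radius $\sqrt n$ in $\mathbb R^n$, and let $t:=\mathbb E|u_1|$. Then $\mathbb E\,uu^T=I$,*
$$\gamma+\frac{\gamma}{2(n+1)^2}\le t\le1,$$
*and $\mathbb E\big(|v^Tu|\,|y^Tu|\big)\ge\gamma^2\|v\|\,\|y\|$ for all $v,y\in\mathbb R^n$.*

*Proof.* Symmetry gives $\mathbb E\,uu^T=I$, whence $t\le1$. Write $u=\sqrt n\,\xi/R$, where $\xi$ is a standard Gaussian vector and $R=\|\xi\|$. Since $R$ and $u$ are independent, $\gamma=\mathbb E|\xi_1|=t\,\mathbb ER/\sqrt n$.

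The moments of the chi distribution satisfy $\mathbb ER^{k+2}=(n+k)\,\mathbb ER^k$. So the Cauchy–Schwarz inequality $(\mathbb ER^3)^2\le\mathbb ER^2\,\mathbb ER^4$ reads $(n+1)^2(\mathbb ER)^2\le n^2(n+2)$. Therefore
$$\frac t\gamma\ge\Big(1-\frac1{(n+1)^2}\Big)^{-1/2}\ge1+\frac1{2(n+1)^2}.$$

For the last claim, let $v,y$ be unit vectors and $s:=v^Ty$. Using $\mathbb ER^2=n$ and the classical formula for the Gaussian absolute moment [12], we get
$$\mathbb E\big(|v^Tu|\,|y^Tu|\big)=\mathbb E\big(|v^T\xi|\,|y^T\xi|\big)=\frac2\pi\Big(\sqrt{1-s^2}+s\arcsin s\Big).$$
This is at least $2/\pi$, as $\sqrt{1-s^2}\ge1-s^2$ and $s\arcsin s\ge s^2$. ∎

Consider now the relaxation
$$U:=\max\Big\{\operatorname{tr}(A^cX)+\sum_{i,j}A^\Delta_{ij}\sqrt{X_{ii}X_{jj}}\ :\ X\succeq0,\ \operatorname{tr}X=1\Big\},\tag{5}$$
and put
$$\theta:=\frac1{3(n+1)^2},\qquad\beta:=2\varepsilon_2=\frac{1-\gamma}2.$$

**Theorem 2.5.** *Let $\lambda:=\lambda_{\max}(\mathbf A^S)$. Then $\lambda\le U$. Moreover:*

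*(a) if $w,r>0$, then $U-\lambda\le G(w,r)-\theta\,G(w,r)^2/(w+r)$;*

*(b) if $A^c\succeq0$, then $U-\lambda\le(\beta-\theta\beta^2)\,U$.*

*Proof.* Substituting $X=xx^T$ in (5) and using (1) shows that $\lambda\le U$.

Let $m:=\lambda_{\min}(A^c)$ and $C:=A^c-mI\succeq0$. Take an optimal $X$ in (5) and define
$$d_i:=\sqrt{X_{ii}},\qquad p:=\operatorname{tr}(CX),\qquad q:=d^TA^\Delta d.$$
Then $\|d\|=1$, $0\le p\le w$, $0\le q\le r$ and $U=m+p+q$.

If $p=0$, the choice $x=d$ in (1) gives $\lambda\ge m+q=U$. If $q=0$, then $\lambda\ge\lambda_{\max}(A^c)\ge U$. In both cases $\lambda=U$, and the claims hold because their right-hand sides are non-negative. So assume $p,q>0$, and write $F=F(p,q)$, $G=G(p,q)$.

*Step 1: two random vectors.* Write $X=VV^T$ with $V\in\mathbb R^{n\times n}$. The $i$th row $v_i^T$ of $V$ has norm $d_i$. With $u$ and $t$ as in Lemma 2.4, set
$$g:=Vu,\qquad h_i:=d_i\operatorname{sgn}(g_i),\qquad\tau:=t-\gamma>0.$$
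Then $\mathbb E\,gg^T=X$ and $\mathbb E|g_i|=td_i$, and $|h|=d$ almost surely.

By symmetry, $\mathbb E(h_iu)$ is a multiple of $v_i$. Its inner product with $v_i$ is $d_i\,\mathbb E|g_i|=td_i^2$, so $\mathbb E(h_iu)=tv_i$. Hence $\mathbb E\,hg^T=tX$ and, as in Rietz's argument [15, 1],
$$\mathbb E\,hh^T-t^2X=\mathbb E\,(h-tg)(h-tg)^T\succeq0.\tag{6}$$

*Step 2: their combination.* Put $a:=\gamma p$ and $b:=F-p$. Both numbers are positive, and by (2) they satisfy
$$p(a+\gamma b)=Fa,\qquad q(\gamma a+b)=Fb.\tag{7}$$
Let $x:=ag+bh$. The entries $g_i$ and $h_i$ have the same sign, so $|x|=a|g|+bd$ almost surely. Thus
$$\mathbb E\|x\|^2=a^2+2abt+b^2=a(a+\gamma b)+b(\gamma a+b)+2ab\tau.\tag{8}$$
By (6), $\mathbb E\,xx^T\succeq(a+tb)^2X$. Since $C\succeq0$, this and (7) give
$$\mathbb E\,x^TCx\ge p(a+\gamma b+\tau b)^2\ge Fa(a+\gamma b)+2Fab\tau.\tag{9}$$
By Lemma 2.4, $\mathbb E\big(|x_i||x_j|\big)\ge(\gamma^2a^2+2abt+b^2)\,d_id_j$ for all $i,j$. Since $A^\Delta$ is entrywise non-negative, this and (7) give
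$$\mathbb E\,|x|^TA^\Delta|x|\ge q\big((\gamma a+b)^2+2ab\tau\big)=Fb(\gamma a+b)+2qab\tau.\tag{10}$$
Combining (1) with (8)–(10), we obtain
$$(\lambda-m)\,\mathbb E\|x\|^2\ge\mathbb E\big(x^TCx+|x|^TA^\Delta|x|\big)\ge F\,\mathbb E\|x\|^2+2qab\tau.\tag{11}$$

*Step 3: the error.* We have $a\le p$ and $b\le q$, so $\mathbb E\|x\|^2\le(p+q)^2$. Also $b=\gamma^2pq/(F-q)\ge\gamma^2q$. Using Lemma 2.4, the bound $\gamma^4>1/3$ and (3), we get
$$\frac{2qab\tau}{\mathbb E\|x\|^2}\ge\frac{\gamma^4}{(n+1)^2}\cdot\frac{pq^2}{(p+q)^2}\ge\frac{\theta G^2}{p}\ge\frac{\theta G^2}{p+q}.$$
As $U=m+F+G$, inequality (11) yields
$$U-\lambda\le G-\frac{\theta G^2}{p+q}.$$

Suppose that $G\le B\le S$ and $p+q\le S$. The function $s\mapsto s-\theta s^2/S$ increases on $[0,S]$, so $U-\lambda\le B-\theta B^2/S$. For (a), take $B=G(w,r)$ and $S=w+r$. For (b), note that $m\ge0$ implies $p+q\le U$, so by (4) we may take $B=\beta U$ and $S=U$. ∎

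**Lemma 2.6.** *The value $U$ can be computed within $2^{-k}$ in time polynomial in $L$ and $k$. Each of $w$, $r$, $\alpha$ is either zero or at least $2^{-O(L)}$.*

*Proof.* Since $A^\Delta$ is non-negative, $U$ is the maximum of the linear function $\operatorname{tr}(A^cX)+\operatorname{tr}(A^\Delta Y)$ over pairs of symmetric matrices with
$$X\succeq0,\qquad\operatorname{tr}X=1,\qquad\begin{pmatrix}X_{ii}&Y_{ij}\\Y_{ij}&X_{jj}\end{pmatrix}\succeq0\quad\text{for all }i,j.$$
This set is convex and compact, and all coordinates of its points lie in $[-1,1]$. Within the hyperplane $\operatorname{tr}X=1$, it contains the Frobenius ball of radius $1/(2n)$ around $(I/n,0)$. Membership of a rational point is decidable in polynomial time. Under these conditions, the ellipsoid method approximates the maximum of a linear function in the stated time [6, Section 4.3].

Next, the spectral radius of a symmetric matrix is at least the modulus of each entry. Also, $w\ge|A^c_{ij}|$ and $w\ge|A^c_{ii}-A^c_{jj}|$ for $i\ne j$, and these lower bounds all vanish only if $w=0$. This proves the second claim. ∎

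**Proposition 2.7.** *If $w,r>0$, both extremal eigenvalues can be computed in polynomial time within $G(w,r)/2$. If $wr=0$, they can be computed within $2^{-k}$ in time polynomial in $L$ and $k$.*

*Proof.* It suffices to consider $\lambda:=\lambda_{\max}(\mathbf A^S)$. If $wr=0$, then $A^c$ is a multiple of $I$ or $A^\Delta=0$. Hence $\lambda=\lambda_{\max}(A^c)+r$ by (1) and the Perron–Frobenius theorem, and the claim follows.

Otherwise, put $G:=G(w,r)$ and $\sigma:=\theta G^2/(w+r)$. By Theorem 2.5(a), $\lambda\in[U-G+\sigma,\,U]$. So every point of
$$[\,U-G/2,\ U-G/2+\sigma\,]$$
is within $G/2$ of $\lambda$. By (3) and Lemma 2.6, $\sigma\ge2^{-O(L)}$. We therefore obtain a rational point of this interval in polynomial time by computing its midpoint to $O(L)$ binary places. ∎

*Proof of Theorem 2.2.* If $\alpha=0$, return $0$. If $\alpha>0$ and $wr=0$, apply Proposition 2.7 with $2^{-k}\le\varepsilon_1\alpha$; by Lemma 2.6, $k=O(L)$ suffices. If $w,r>0$, then (4) and $w\le2\rho(A^c)$ bound the error in Proposition 2.7 by
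$$\tfrac12G(w,r)\le\varepsilon_1\big(\tfrac12w+r\big)\le\varepsilon_1\alpha.\qquad∎$$

We turn to the matching lower bound.

**Theorem 2.8.** *Fix $0\le\varepsilon<\varepsilon_1$. Unless P = NP, neither extremal eigenvalue can be computed in polynomial time with relative mid+rad error $\varepsilon$, even for $A^\Delta=E$.*

We rely on the following known result. It is the $L_2\to L_1$ case of [3, Theorem 3.1], whose proof adapts that of [5].

**Theorem 2.9** ([3]). *For every $t>\gamma$ there is a polynomial time reduction that maps a 3-CNF formula to a symmetric matrix $M\in\mathbb Q^{n\times n}$ with the following properties. If the formula is satisfiable, then $Mz=z$ for some $z\in\{\pm1\}^n$. Otherwise, $\|Mx\|_1\le t\sqrt n\,\|x\|$ for all $x\in\mathbb R^n$.*

**Proposition 2.10.** *Fix $t\in(\gamma,1)$ and rational numbers $\mu$ and $\omega>0$. From a 3-CNF formula one can construct in polynomial time a symmetric interval matrix, with $A^\Delta=E$ and with all eigenvalues of $A^c$ in $\{n\mu,\,n(\mu+\omega)\}$, such that*
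$$\begin{aligned}\lambda_{\max}(\mathbf A^S)&=n(\mu+\omega+1)&&\text{if the formula is satisfiable,}\\ \lambda_{\max}(\mathbf A^S)&\le n\big(\mu+\omega+1-G_t(\omega,1)\big)&&\text{otherwise.}\end{aligned}$$
*Consequently, for fixed $\eta<G(\omega,1)/2$, no polynomial time algorithm computes $\lambda_{\max}(\mathbf A^S)$ within $\eta n$ for all matrices with such a center and radius, unless P = NP.*

*Proof.* Let $M$ be the matrix from Theorem 2.9, and let $Q$ be the orthogonal projector onto $\ker(M-I)$. It is rational and computable in polynomial time. Put
$$A^c:=n(\mu I+\omega Q),\qquad A^\Delta:=E.$$
By (1),
$$\frac1n\lambda_{\max}(\mathbf A^S)=\mu+\max_{y\in\{\pm1/\sqrt n\}^n}\lambda_{\max}(\omega Q+yy^T).$$
The last maximum is at most $\omega+1$. If the formula is satisfiable, then $Qy=y$ for one of these vectors $y$, and the value $\omega+1$ is attained.

Suppose that the formula is unsatisfiable, and let $y\in\{\pm1/\sqrt n\}^n$. Since $MQy=Qy$,
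$$\|Qy\|^2=y^TQy\le\frac{\|MQy\|_1}{\sqrt n}\le t\,\|Qy\|,$$
so $\|Qy\|\le t$. Write $\omega Q+yy^T=BB^T$, where $B:=(\sqrt\omega\,Q\mid y)$. For $x\in\mathbb R^n$ and $s\in\mathbb R$ with $\|x\|^2+s^2=1$, we have
$$\|\sqrt\omega\,Qx+sy\|^2\le\omega\|x\|^2+2t\sqrt\omega\,\|x\|\,|s|+s^2\le F_t(\omega,1).$$
Hence $\lambda_{\max}(BB^T)\le F_t(\omega,1)=\omega+1-G_t(\omega,1)$.

For the last assertion, choose $t$ so close to $\gamma$ that $2\eta<G_t(\omega,1)$. If $\lambda^0$ is within $\eta n$ of $\lambda_{\max}(\mathbf A^S)$, then comparing $\lambda^0/n$ with a suitable fixed rational number decides satisfiability. ∎

*Proof of Theorem 2.8.* The first inequality in (4) is sharp. By homogeneity and continuity, there is thus a rational $\omega>0$ with
$$\eta:=\varepsilon\big(\tfrac12\omega+1\big)<\tfrac12G(\omega,1).$$
Apply Proposition 2.10 with $\mu=-\omega/2$. Then $\rho(A^c)=n\omega/2$ and $r=n$, so $\varepsilon\alpha=\eta n$. This proves the claim for $\lambda_{\max}$. Negating the center proves it for $\lambda_{\min}$. ∎

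A positive semidefinite center lowers the threshold.

**Theorem 2.11.** *On the class with $A^c\succeq0$, both extremal eigenvalues can be computed in polynomial time with relative mid+rad error $\varepsilon_2$. Unless P = NP, no fixed $\varepsilon<\varepsilon_2$ is attainable in polynomial time for either of them, even for $A^\Delta=E$.*

*Proof.* Now $w\le\rho(A^c)$, so (4) gives $G(w,r)/2\le\varepsilon_2\alpha$. The algorithm is then as in the proof of Theorem 2.2.

For hardness, use Proposition 2.10 with $\omega=1$, where $G(1,1)=1-\gamma$. For $\lambda_{\max}$, take $\mu=0$. For $\lambda_{\min}$, take $\mu=-1$ and negate the center. In both cases the resulting center is positive semidefinite and $\alpha\le2n$. Thus $\varepsilon\alpha\le2\varepsilon n$, while $2\varepsilon<G(1,1)/2$. ∎

## 3 Absolute approximation error

**Definition 3.1.** A number $\lambda^0$ approximates $\lambda$ with *absolute error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon$.

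Without restrictions on the data, every fixed absolute error is NP-hard [9]. Once $w$ and $r$ are bounded, the function $G$ gives the threshold.

**Theorem 3.2.** *Fix rational numbers $w_0,r_0>0$, and consider the class with $w\le w_0$ and $r\le r_0$. On this class, both extremal eigenvalues can be computed in polynomial time with absolute error*
$$\frac12G(w_0,r_0)=\frac14\Big(w_0+r_0-\sqrt{(w_0-r_0)^2+\tfrac8\pi w_0r_0}\Big).$$
*Unless P = NP, no smaller constant is attainable in polynomial time for either of them.*

*Proof.* The first claim follows from Proposition 2.7 and the monotonicity of $G$.

For the second, take the matrices of Proposition 2.10 with $\mu=0$ and $\omega=w_0/r_0$, and multiply them by $r_0/n$. The scaled matrices lie in the class. An error $\varepsilon<G(w_0,r_0)/2$ for them gives the error $\eta n$ for the original ones, where $\eta=\varepsilon/r_0<G(\omega,1)/2$. Negation covers $\lambda_{\min}$. ∎

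## 4 Relative approximation error

**Definition 4.1.** A number $\lambda^0$ approximates $\lambda$ with *relative error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon|\lambda|$.

In general, and for $\lambda_{\min}$ with a positive semidefinite center, the threshold is known to be $1$; see [9]. We settle the remaining case considered there.

**Theorem 4.2.** *On the class with $A^c\succeq0$, the eigenvalue $\lambda_{\max}(\mathbf A^S)$ can be computed in polynomial time with relative error $\varepsilon_3$. Unless P = NP, no fixed $\varepsilon<\varepsilon_3$ is attainable in polynomial time, even for $A^\Delta=E$.*

*Proof.* Let $\lambda:=\lambda_{\max}(\mathbf A^S)$. If $\alpha=0$, return $0$. Otherwise, $\lambda\ge\rho(A^c)$ and $\lambda\ge\lambda_{\max}(A^c+A^\Delta)\ge r$, so $U\ge\lambda\ge\alpha/2\ge2^{-O(L)}$.

Theorem 2.5(b) gives $(1-\beta+\theta\beta^2)U\le\lambda\le U$. Since $\varepsilon_3=\beta/(2-\beta)$, we have $(1+\varepsilon_3)(1-\beta)=1-\varepsilon_3$. Therefore
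$$J:=\big[(1-\varepsilon_3)U,\ (1-\varepsilon_3+\theta\beta^2)U\big]\subseteq\big[(1-\varepsilon_3)\lambda,\ (1+\varepsilon_3)\lambda\big].\tag{12}$$
The length of $J$ is at least $2^{-O(L)}$, so Lemma 2.6 provides a rational point of $J$ in polynomial time.

For hardness, let $0\le\varepsilon<\varepsilon_3$. Choose $t\in(\gamma,1)$ with $\varepsilon<(1-t)/(3+t)$, or equivalently
$$(1+\varepsilon)(1+t)<2(1-\varepsilon).\tag{13}$$
Apply Proposition 2.10 with $\mu=0$ and $\omega=1$. The center is positive semidefinite. We have $\lambda=2n$ for satisfiable formulas and $0<\lambda\le(1+t)n$ for unsatisfiable ones. An approximation with relative error $\varepsilon$ is at least $2(1-\varepsilon)n$ in the first case and at most $(1+\varepsilon)(1+t)n$ in the second. By (13), it decides satisfiability. ∎

## 5 Inverse relative approximation error

**Definition 5.1.** A number $\lambda^0$ approximates $\lambda$ with *inverse relative error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon|\lambda^0|$.

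**Theorem 5.2.** *On the class with $A^c\succeq0$, the eigenvalue $\lambda_{\max}(\mathbf A^S)$ can be computed in polynomial time with inverse relative error $\varepsilon_3$. Unless P = NP, no fixed $\varepsilon<\varepsilon_3$ is attainable in polynomial time, even for $A^\Delta=E$.*

*Proof.* For $\lambda>0$ and $0\le\varepsilon<1$, the admissible outputs form the interval
$$\Big[\frac{\lambda}{1+\varepsilon},\ \frac{\lambda}{1-\varepsilon}\Big]=\frac1{1-\varepsilon^2}\big[(1-\varepsilon)\lambda,\ (1+\varepsilon)\lambda\big].$$
The algorithm returns $0$ if $\alpha=0$, and otherwise a rational point of $J/(1-\varepsilon_3^2)$, with $J$ from (12).

On the hard instances from the proof of Theorem 4.2, an admissible output is at least $2n/(1+\varepsilon)$ for satisfiable formulas and at most $(1+t)n/(1-\varepsilon)$ for unsatisfiable ones. By (13), it again decides satisfiability. ∎

**Remark 5.3.** For arbitrary centers, [9] gives hardness for the factor $1$ and an algorithm for the factor $2$. In fact every fixed $\varepsilon>1$ is attainable, for a trivial reason. We may assume that $\varepsilon$ is rational. Let $N$ be the sum of all entries of $|A^c|+A^\Delta$, and return $\lambda^0:=N/(\varepsilon-1)$. The interval $[(1-\varepsilon)\lambda^0,(1+\varepsilon)\lambda^0]$ contains $[-N,N]$, and hence both extremal eigenvalues.

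## 6 Conclusion

Assuming P ≠ NP, we have found the exact boundary between polynomial and intractable constant factors for the mid+rad error, and for the three problems with a positive semidefinite center left open in [9]. One semidefinite program is optimal in all these cases, and all the thresholds derive from the single function $G$.

Our hardness results concern fixed factors. It remains open how far below the thresholds one can go by a term that tends to zero with $n$. It would also be interesting to find the threshold for the maximal spectral radius when the center is indefinite.
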